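# Bayesian Inference for the Winner: Overcorrection with Many Competitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection-adjusted posterior for the mean of the normal population that gave the largest of $m$ observations, with the other means integrated out. First, we show that under a uniform prior on those means it lies, for every data set, below the posterior that conditions on the losing observations, and we bound its location in finite samples. Second, we let $m$ grow. When all the true means are zero, the posterior concentrates at $-m^{2/3+o(1)}$ under the uniform prior and at $-m^{13/25+o(1)}$ under the Jeffreys prior, although the bias it should remove is only $(2\log m)^{1/2}$. Under the uniform prior, a follow-up sample restores nominal coverage if and only if its size, relative to the first-stage sample, grows faster than $\log m$.

## 1 Introduction

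The largest of several noisy estimates tends to exceed the quantity it estimates. The conditional approach to selective inference corrects for this by using the distribution of the data given the selection event (Fithian et al., 2017). Whether a Bayesian should do likewise has been debated since Dawid (1994); see also Senn (2008). Yekutieli (2012), Panigrahi and Taylor (2018) and Rasines and Young (2020) attach non-informative priors to the conditional, or selective, likelihood. In this work we ask how large the resulting correction is when the winner has many competitors.

The setting is the following. There are $m\ge2$ populations with independent sample means $Y_i\sim N(\theta_i,1)$, in units of the first-stage standard error. Label the winner 1, so that the selection event is $S=\{Y_1>\max_{i\ge2}Y_i\}$. Its probability is
$$\varphi(\theta)=\int\phi(u-\theta_1)\prod_{i\ge2}\Phi(u-\theta_i)\,du,$$
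where $\phi$ and $\Phi$ are the standard normal density and distribution function. A follow-up sample from the winner, $r\ge0$ times the size of its first sample, has mean $\tilde Y\sim N(\theta_1,1/r)$. With $t=\max_{i\ge2}y_i$, Rasines and Young (2020, Section 3.1.2) consider two likelihoods:
$$L_1(\theta)=e^{-r(\theta_1-\tilde y)^2/2}\,\frac{\prod_{i=1}^m\phi(\theta_i-y_i)}{\varphi(\theta)},\qquad L_2(\theta_1)=e^{-r(\theta_1-\tilde y)^2/2}\,\frac{\phi(\theta_1-y_1)}{\Phi(\theta_1-t)}.$$
The first conditions only on $S$. The second also conditions on the losing observations, as do the exact intervals of Andrews et al. (2024).

In the simulations of Rasines and Young, with $r=1$, equal means and $m\le20$, $L_1$ gives the shorter 90% intervals, with coverage between 0.887 and 0.913. This might suggest that $L_1$ is preferable whenever it can be computed. Later work does not settle the matter. The Bernstein–von Mises theorem of Rasines and Young (2023) requires a fixed dimension and a selection probability bounded away from zero. Hoff and Tokdar (2025) prove that exact coverage given $S$ forces exact coverage given the losing observations, and they examine empirical Bayes approximations numerically. We know of no earlier analysis of the $L_1$ posterior as $m$ grows.

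In Section 2 we compare the two posteriors and locate the first, for arbitrary $m$. In Section 3 we show that, without follow-up data, the $L_1$ posterior diverges at a polynomial rate. We find the exponent for uniform, normal and Jeffreys priors, and determine how much follow-up data removes the problem. All proofs are in the appendices.

## 2 Bayes and the winner

Write $h=\phi/\Phi$, $w=-h'$ and $v=1-w$, and let $\phi_s$ be the $N(0,s)$ density. Sums and products without limits run over $i=2,\dots,m$. Besides the uniform prior, Rasines and Young (2020) consider two priors for $\theta_1$:
$$\pi_J(\theta_1)=\Big\{1-\frac{w(\theta_1-t)}{1+r}\Big\}^{1/2},\qquad \pi_M(\theta_1)=1-\frac{h(\theta_1-t)}{h(\theta_1-y_1)}\quad(r=0).$$
The first is the Jeffreys prior of $L_2$. Their simulations combine it with a uniform prior on the other means. The second is exactly probability matching for $L_2$. It gives the posterior distribution function
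$$H(\theta_1;y)=\Phi(\theta_1-y_1)/\Phi(\theta_1-t),$$
which at the true $\theta_1$ is uniformly distributed given $S$.

Proposition 1 of their paper shows that the uniform prior overcorrects in the one-dimensional truncated model. Integrating out the losers' means always adds a further correction in the same direction.

**Proposition 1.** Let $m\ge2$ and $r\ge0$. Give $\theta_1$ a positive bounded prior density, which may depend on the data, and give the other means a uniform prior. For every $y\in S$, both posteriors are proper, and the ratio of the $L_1$ marginal posterior density of $\theta_1$ to the $L_2$ posterior density is strictly decreasing.

In particular, if $r=0$ and the prior of $\theta_1$ is uniform or $\pi_M$, the $L_1$ posterior distribution function $\Pi$ satisfies
$$\mathbb P_\theta\{\theta_1\le\Pi^{-1}(\alpha\mid Y)\mid S\}<\alpha\qquad\text{for all }\theta\in\mathbb R^m,\ \alpha\in(0,1).$$

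Thus every quantile under $L_1$ lies below the corresponding quantile under $L_2$. From now on, "the posterior" and $\Pi$ refer to $L_1$.

### 2.1 The size of the correction

Let $r=0$, give $\theta_1$ a uniform prior, and give the losers' means any prior independent of it. Let $P_y$ be the posterior of the losers' means computed without regard to selection, assumed proper. Define
$$R(u)=\int\prod\Phi(u-\theta_i)^{-1}\,dP_y,\qquad G(u)=-\frac{d}{du}\log R(u).$$
The integrand is the reciprocal of the probability that every loser would fall below $u$ if the experiment were repeated.

**Proposition 2.** Suppose that $R$ is finite on $(u_0,\infty)$ for some $u_0<y_1$. For all $0<\lambda<y_1-u_0$ and $x>0$, with posterior probability at least $1-2e^{-x}$,
$$G(y_1+\lambda)-\frac\lambda2-\frac{x+\log m}{\lambda}\ \le\ y_1-\theta_1\ \le\ G(y_1-\lambda)+\frac\lambda2+\frac{x+\log m}{\lambda}.$$

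Under the uniform prior we may take $u_0=t$. Then $G(y_1)=\sum g(y_1-y_i)$ for a positive function $g$ with $g(d)\sim\phi_2(d)$ as $d\to\infty$. Each loser therefore adds its own term to the correction, whereas $L_2$ sees only the runner-up. Distant losers contribute little individually, but there may be very many of them.

## 3 Non-informative priors with many competitors

Suppose that the true means $\theta_i^0$ are drawn independently from $N(0,\sigma^2)$, with $\sigma\ge0$ fixed, and that the winner is relabelled 1 after sampling. The case $\sigma=0$ is the configuration simulated by Rasines and Young. For $\sigma>0$, coverage is an average of selective coverages at fixed parameter values, so a procedure calibrated at every fixed value is also calibrated here. Put
$$\omega=1+\sigma^2,\qquad \nu=3+\sigma^2,\qquad b=(2\log m)^{1/2}.$$
Both $Y_1$ and $\theta_1^0$ are $O_P(b)$. We say that a statement holds *a posteriori* if its posterior probability converges to one in probability as $m\to\infty$.

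**Proposition 3.** Let $r=0$, and let the prior of $\theta_1$ be uniform, $\pi_J$ or $\pi_M$. Give the other means independent $N(0,\tau^2)$ priors with $\sigma<\tau\le\infty$, where $\tau=\infty$ means uniform. Set
$$\rho=\frac{\tau^2}{1+\tau^2}\in(0,1],\qquad \nu_\rho=1+\rho+\rho^2\omega,\qquad q=\frac{\omega}{\nu_\rho},\qquad D_m=m\,\phi_{\nu_\rho}(Y_1).$$
Then $q<1$, and for every $\varepsilon>0$ we have $|\theta_1/D_m+1|<\varepsilon$ a posteriori. Moreover, with $\mathcal E$ a standard exponential variable,
$$\frac{(2\pi\nu_\rho)^{1/2}\,D_m}{m^{1-q}\,(4\pi\log m)^{q/2}}\ \xrightarrow{d}\ \mathcal E^{q}.$$

For equal means and the uniform prior, the posterior sits at approximately
$$-(6\pi)^{-1/2}(4\pi\log m)^{1/6}\,m^{2/3}\,\mathcal E^{1/3},$$
while the true value is zero. In every case covered by the proposition, equal-tailed credible intervals of any fixed level have coverage tending to zero. A proper normal prior on the losers does not help if it is even slightly wider than their true spread.

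The mechanism resembles Stein's (1959) example of many normal means. Under the uniform prior, a replicate of $Y_i$ has predictive distribution $N(y_i,2)$. A replicate experiment therefore has overall variance $\nu$ rather than $\omega$, and its maximum is near $\nu^{1/2}b$. The actual winner scored only about $\omega^{1/2}b$. The selective model can explain so low a winning score by making $\theta_1$ extremely negative, because conditioning on $S$ then drags all the other observations down.

### 3.1 The Jeffreys prior of the full model

The prior $\pi_J$ was derived from $L_2$, and one might hope that the Jeffreys prior of $L_1$ itself repairs the problem. For $r=0$ the Fisher information is $I(\theta)=\operatorname{Cov}_\theta(Y\mid S)$. Consider
$$\pi_a(\theta)=\{\det I(\theta)\}^a.$$
These are the $\alpha$-parallel priors of Takeuchi and Amari (2005). The choice $a=0$ is uniform in $\theta$, $a=1/2$ is the Jeffreys prior, and $a=1$ is uniform in the selective mean $\mathbb E_\theta(Y\mid S)$.

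**Proposition 4.** Let $r=0$ and $0\le a<\nu-(\omega\nu)^{1/2}$, a range that contains $[0,1]$ for every $\sigma$. The posterior under $\pi_a$ is proper, and for every $\varepsilon>0$,
$$m^{\kappa-\varepsilon}<y_1-\theta_1<m^{\kappa+\varepsilon}\quad\text{a posteriori},\qquad\text{where}\quad\kappa=1-\frac{\omega\nu}{(\nu-a)^2}>0.$$

These priors lower the exponent, but the limiting coverage is still zero. Table 1 gives some values.

| | Uniform in $\theta$ | Jeffreys | Uniform in $\mathbb E_\theta(Y\mid S)$ |
|---|---|---|---|
| $\sigma=0$ | $2/3$ | $13/25$ | $1/4$ |
| $\sigma=1$ | $1/2$ | $17/49$ | $1/9$ |

*Table 1: The exponent $\kappa$ for which the posterior of $\theta_1$ concentrates at $-m^{\kappa+o(1)}$.*

### 3.2 Inference with a follow-up sample

Follow-up data prevent polynomial divergence, but an error of order $b/r$ remains.

**Proposition 5.** Let $r=r_m\ge r_0>0$. Let the prior of $\theta_1$ be uniform or $\pi_J$, and let that of the other means be uniform. Put $\Delta=\nu^{1/2}-\omega^{1/2}$. For every $\alpha\in(0,1)$,
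$$\Pi^{-1}(\alpha\mid Y,\tilde Y)=\tilde Y+\frac{\Phi^{-1}(\alpha)+o_P(1)}{r^{1/2}}-\{\Delta+o_P(1)\}\frac br,$$
and
$$\mathbb P\{\theta_1^0\le\Pi^{-1}(\alpha\mid Y,\tilde Y)\}=\Phi\Big\{\Phi^{-1}(\alpha)-\Delta\Big(\frac{2\log m}{r}\Big)^{1/2}\Big\}+o(1).$$

Hence the coverage of an equal-tailed interval tends to its nominal level if and only if $r/\log m\to\infty$. It tends to zero if and only if $r/\log m\to0$.

For $\sigma=0$ and fixed $r$, the posterior median is asymptotic to $-(\sqrt3-1)b/r$. Ignoring selection altogether gives an error of $b/(1+r)$. The corrected median is therefore asymptotically further from the truth than the uncorrected one whenever $r<1+\sqrt3$. This includes the design $r=1$ of Rasines and Young.

## 4 Discussion

We have shown that the choice between the two likelihoods affects validity as well as interval length. With $L_2$ and the matching prior, calibration is exact for every $m$. With $L_1$ and the priors considered here, coverage tends to zero unless the follow-up sample grows with $m$. Without follow-up data, the correction exceeds the bias by a power of $m$. This gives a statistical reason, in addition to the computational one, for conditioning on the losing observations.

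Propositions 3–5 are limit statements and do not conflict with the satisfactory two-sided coverage reported for $m\le20$. We have not determined how large $m$ must be before the loss matters in practice. Nor do our results cover all priors. The condition $\tau>\sigma$ in Proposition 3 suggests studying hierarchical priors that learn the spread of the losers' means.

# Appendix

## A Preliminaries

Constants $C$ may change from line to line. They may depend on fixed quantities such as $\sigma,\tau,a,\varepsilon$, but not on $m$, $\theta$ or the data.

**Normal tails.** The function $h$ is decreasing and strictly convex, and $w(x)=h(x)\{x+h(x)\}\in(0,1)$ (Sampford, 1953). Thus $w$ decreases and $v$ increases.

For $x\ge0$ we have $h\le2\phi$, $-\log\Phi\le C\phi$ and $w\le C(1+x)\phi$. As $x\to\infty$, $h\sim\phi$, $w\sim x\phi$ and $\log\Phi=o(\phi)$. For $x\le0$ we have $h(x)\le1+|x|$, so
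$$\frac{\phi(x-d)}{\Phi(x)}\le(1+|x|)\,e^{-d|x|-d^2/2}\qquad(x\le0,\ d>0).\tag{1}$$

The second and third cumulants of $N(x,1)$ truncated to $(0,\infty)$ are $v(x)$ and $v'(x)$. As $x\to-\infty$ this law, scaled by $|x|$, converges with all its moments to the standard exponential. Hence $v\sim x^{-2}$ and $v'\sim2|x|^{-3}$. Together with the identity $v'=w(x+h)-hv$, used for $x\ge0$, this gives
$$0\le v'(x)/v(x)\le C(1+x_+)\,w(x)\le C\qquad(x\in\mathbb R).\tag{2}$$

**The selective distribution.** Fix $\theta$ and let $U$ denote $Y_1$ given $S$. Its density is $p=e^f/\varphi(\theta)$, where
$$f(u)=\log\phi(u-\theta_1)+\sum\log\Phi(u-\theta_i).$$
Writing $N(u)=\sum w(u-\theta_i)$, we have
$$f'(u)=\theta_1-u+\sum h(u-\theta_i),\qquad -f''(u)=1+N(u)\in[1,m].$$
Given $U$, the other $Y_i$ are independent, with means $\theta_i-h(U-\theta_i)$ and variances $v(U-\theta_i)$.

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}k(U)\le\mathbb E\{k'(U)^2/|f''(U)|\}$ for smooth $k$. Since $w^2\le w$, it gives $\operatorname{Var}U+\sum\operatorname{Var}h(U-\theta_i)\le1$. Therefore
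$$\operatorname{tr}I(\theta)\le m-\mathbb EN(U).\tag{3}$$
Integrating the two quadratic Taylor bounds for $f$ about any point $u$ gives
$$(2\pi/m)^{1/2}\,e^{f(u)+f'(u)^2/(2m)}\le\varphi(\theta)\le(2\pi)^{1/2}\,e^{f(u)+f'(u)^2/2}.\tag{4}$$

**Lemma 1.** For all $u,\theta_2,\dots,\theta_m$,
$$1\le\prod\Phi(u-\theta_i)\int\frac{\phi(\theta_1-u)}{\varphi(\theta)}\,d\theta_1\le m.$$

*Proof.* By (4), $e^{f(u)}/\varphi(\theta)$ lies between $\phi\{f'(u)\}$ and $m\,\phi_m\{f'(u)\}$. Now $f'(u)$ equals $\theta_1$ plus a term free of $\theta_1$, so these bounds integrate to $1$ and $m$. ∎

**Typical data.** In the proofs of Propositions 3–5 we set $\lambda=b^{-2}$, take $m$ large, and assume the following.

1. $|y_1-\omega^{1/2}b|\le1$ and $2\lambda\le y_1-t\le1$.
2. $\sum e^{y_i^2/(2\omega)}\le mb^2$.
3. For each integer $0\le j\le\omega b/\nu^{1/2}$, at least $C^{-1}m\,e^{-(j+1)^2/(2\omega)}$ of the losers lie in $[j,j+1]$.

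These hold with probability tending to one, because before relabelling the $Y_i$ are independent $N(0,\omega)$. The first is standard extreme-value theory, the top spacing being of exact order $1/b$ in probability. For the second, restrict to the likely event $\max|Y_i|\le2\omega^{1/2}b$, on which the sum has expectation $O(mb)$, and use Markov's inequality. For the third, each of the $O(b)$ binomial counts has mean at least $m^{1-\omega/\nu-o(1)}$, so Chebyshev's inequality and a union bound apply.

For $s=1,2$ let $K_s(x)=\sum e^{-(x-y_i)^2/(2s)}$. Then
$$K_s(x)\le mb^2\,e^{-x^2/\{2(\omega+s)\}}\qquad(x\in\mathbb R),\tag{5}$$
$$K_s(x)\ge m\,e^{-Cb}\,e^{-x^2/\{2(\omega+s)\}}\qquad(0\le x\le(\omega+s)b/\nu^{1/2}).\tag{6}$$
Indeed, $(x-y)^2/s+y^2/\omega\ge x^2/(\omega+s)$, with equality at $y=\omega x/(\omega+s)$. Property 2 gives (5), and property 3 with $j=\lfloor\omega x/(\omega+s)\rfloor$ gives (6).

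## B Proof of Proposition 1

Propriety follows from Lemma 1 with $u=y_1$ and from (1). Let
$$W(\theta_1)=\int\frac{\prod\phi(\theta_i-y_i)}{\varphi(\theta)}\,d\theta_2\cdots d\theta_m.$$
The ratio of the posterior densities is proportional to $W(\theta_1)\Phi(\theta_1-t)$, so we must show that $-W'/W>h(\theta_1-t)$.

For every $u$,
$$\varphi(\theta)\ge\Phi(\theta_1-u)\prod\Phi(u-\theta_i).\tag{7}$$
By (7) with $u=y_1$ and (1), the integrand of $W$ decays exponentially, locally uniformly in $\theta_1$. The selective mean $\mu(\theta)=\theta+\nabla\log\varphi(\theta)$ has Jacobian $I(\theta)$, so by (3) it grows at most linearly. These facts justify the differentiation and integration by parts below.

Fix $\theta_1$. Draw $\theta_2,\dots,\theta_m$ from the normalised integrand, and then draw $Y^*$ from the selective distribution at $\theta$. The logarithmic derivative of the integrand in $\theta_i$ is $y_i-\mu_i(\theta)$, and it has mean zero. Hence $\mathbb EY_i^*=y_i$ for $i\ge2$, which is the identity of Diaconis and Ylvisaker (1979). It follows that $T^*=\max_{i\ge2}Y_i^*$ satisfies $\mathbb ET^*\ge t$.

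With $T=\max_{i\ge2}Y_i$ we have $\varphi(\theta)=\mathbb E_\theta\Phi(\theta_1-T)$, and so $\partial\log\varphi/\partial\theta_1=\mathbb E_\theta\{h(\theta_1-T)\mid S\}$. Since $h$ is strictly convex and decreasing,
$$-\frac{W'(\theta_1)}{W(\theta_1)}=\mathbb E\,h(\theta_1-T^*)>h(\theta_1-\mathbb ET^*)\ge h(\theta_1-t).$$

Now let $r=0$. The $L_2$ posterior distribution function equals $H$ under $\pi_M$. It exceeds $H$ under the uniform prior, because $\pi_M$ is increasing (Rasines and Young, 2020, Appendix A). In both cases $\Pi>H$ everywhere, so $\{\Pi\le\alpha\}\subset\{H<\alpha\}$, and the latter event has selective probability $\alpha$.

Both functions are continuous in $y$, and $H$ decreases strictly from 1 to 0 as $y_1$ increases from $t$. Near a point where $H=\alpha$ there is therefore an open set on which $H<\alpha<\Pi$. This set has positive probability, so the inequality is strict. ∎

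## C Proofs of Propositions 2 and 3

**Proposition 2.** Let $Z(u)=\iint\phi(\theta_1-u)\varphi(\theta)^{-1}\,d\theta_1\,dP_y$. Lemma 1 gives $R\le Z\le mR$. Hence, for $s>u_0-y_1$,
$$\mathbb E\{e^{s(\theta_1-y_1)}\mid y\}=e^{s^2/2}\,\frac{Z(y_1+s)}{Z(y_1)}\le m\,e^{s^2/2}\,\frac{R(y_1+s)}{R(y_1)}.$$
As a mixture of log-convex functions, $R$ is log-convex, so $G$ is non-increasing. The last ratio is thus at most $e^{-\lambda G(y_1+\lambda)}$ for $s=\lambda$, and at most $e^{\lambda G(y_1-\lambda)}$ for $s=-\lambda$. Markov's inequality gives the two bounds. ∎

**Proposition 3.** First, $\nu_\rho-\omega=(1+\rho)\{1-\omega/(1+\tau^2)\}>0$, so $q<1$. Under $P_y$ the losers' means are independent $N(\rho y_i,\rho)$. Hence $R(u)=\prod z(u-\rho y_i)$ and $G(u)=\sum g(u-\rho y_i)$, where
$$z(d)=\int\frac{\phi_\rho(x-d)}{\Phi(x)}\,dx,\qquad g=-z'/z.$$
By (1) and $\phi_\rho\le\rho^{-1/2}\phi$, the function $z$ is finite for $d>0$. It decreases to 1 as $d\to\infty$. Also,
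$$-z'(d)=\int\frac{\phi_\rho(x-d)\phi(x)}{\Phi(x)^2}\,dx=\phi_{1+\rho}(d)\,\mathbb E\,\Phi(X)^{-2},\qquad X\sim N\Big(\frac d{1+\rho},\frac\rho{1+\rho}\Big).$$
The range $X>0$ contributes at most 4 to the expectation, and this contribution tends to 1 as $d\to\infty$. By (1), the range $x\le0$ contributes at most $C(1+d^{-3})e^{-d^2/2}$ to the integral. Thus
$$g(d)\le-z'(d)\le C(1+d^{-3})\,\phi_{1+\rho}(d),\qquad g(d)\sim\phi_{1+\rho}(d)\quad(d\to\infty).\tag{8}$$

Take $u=y_1\pm\lambda$, so that every $u-\rho y_i\ge\lambda$. By properties 1 and 2, at most $m^{o(1)}$ indices have $u-\rho y_i\le b^{1/2}$. By (8), each of them contributes at most $Cb^6$ to $G(u)$. Hence
$$G(u)=\{1+o(1)\}\sum\phi_{1+\rho}(u-\rho y_i)+O(m^{o(1)}).$$

Given $Y_1=y_1$ alone, the losers are independent $N(0,\omega)$ variables truncated to $(-\infty,y_1)$. Each summand then has mean
$$\phi_{\nu_\rho}(u)\,\mathbb P(X'<y_1)/\Phi(y_1/\omega^{1/2}),$$
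where $X'$ is normal with mean $\rho qu$ and variance at most $\omega$. Since $\rho q<1$ and $\lambda y_1\to0$, the sum has mean $\{1+o(1)\}D_m=m^{1-q+o(1)}$. Its terms lie in $[0,1]$, so its variance is at most its mean. Therefore $G(Y_1\pm\lambda)/D_m\to1$ in probability.

Proposition 2 with $x=b^4$ now proves the first claim for the uniform prior on $\theta_1$, with exceptional posterior probability at most $2e^{-b^4}$.

The priors $\pi_J$ and $\pi_M$ are at most 1. On $[y_1-m,t]$, which contains the interval just obtained, they are at least $m^{-2}$. For $\pi_J$ this follows from $v(x)\sim x^{-2}$. For $\pi_M$ it follows from $h(\theta_1-y_1)-h(\theta_1-t)\ge(y_1-t)w(0)$ and $h(\theta_1-y_1)\le1+m$. Under either prior the exceptional probability is thus $O(m^2e^{-b^4})$, which tends to zero.

Finally, $m\{1-\Phi(Y_1/\omega^{1/2})\}\to\mathcal E$ in distribution. Hence $m\,e^{-Y_1^2/(2\omega)}/(4\pi\log m)^{1/2}\to\mathcal E$. Raising this to the power $q$ gives the limit law. ∎

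We record a consequence for the uniform prior, where $\rho=1$. By (8), $z(d)-1\le Ce^{-d^2/4}$ for $d\ge1$. So (5) gives, for each $\varepsilon>0$,
$$\log R(u)\le CK_2(u)\to0\qquad\text{at }u=(\nu^{1/2}+\varepsilon)b.\tag{9}$$
In the remaining proofs, $R$ and $Z$ refer to this prior.

## D Proof of Proposition 4

Proposition 3 covers $a=0$, so let $a>0$. We first bound the prior above and below by products over the losers. We then estimate the resulting product integrals and compare posterior masses.

**Lemma 2.** Let $u^*$ be the maximiser of $f$ and put $x_i=u^*-\theta_i$. For every $\theta$, $\det I(\theta)\le1$ and
$$\sum\log v(x_i-\lambda)-Cb^3\le\log\det I(\theta)\le-\sum w(x_i+\lambda)+b^4.$$

*Proof.* By unimodality, $p(u^*\pm\lambda)\le1/\lambda$.

For the upper bound, (3) gives $\log\det I\le\operatorname{tr}I-m\le-\mathbb EN(U)\le0$. Since $N$ is decreasing, $|f'(u^*+\lambda)|\ge\lambda N(u^*+\lambda)$. By concavity of $f$,
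$$\mathbb P(U>u^*+\lambda)\le\frac{p(u^*+\lambda)}{|f'(u^*+\lambda)|}\le\frac1{\lambda^2N(u^*+\lambda)}.$$
Hence $\mathbb EN(U)\ge N(u^*+\lambda)-\lambda^{-2}$, as required.

For the lower bound, write $I$ as the covariance of $\mathbb E(Y\mid U)$ plus the diagonal matrix with entries $0$ and $\mathbb Ev(U-\theta_i)$. Take the Schur complement of the first coordinate and apply Jensen's inequality to get
$$\det I\ge\operatorname{Var}(U)\prod\mathbb Ev(U-\theta_i)\ge m^{-1}e^{-\mathbb EM(U)},\qquad M(u)=-\sum\log v(u-\theta_i).$$
Here we used the Cramér–Rao bound $\operatorname{Var}U\ge1/\mathbb E|f''(U)|\ge1/m$.

By (2), $0\le-M'\le Cb(1+N)=-Cbf''$, because the terms with $u-\theta_i>2b$ sum to at most $Cmb^2e^{-2b^2}\le C$. Thus $M(u)\le M(u^*-\lambda)+Cb\,f'(u)\mathbf 1(u<u^*-\lambda)$. Since $f'p=p'$,
$$\mathbb EM(U)\le M(u^*-\lambda)+Cb\,p(u^*-\lambda)\le M(u^*-\lambda)+Cb^3.\qquad∎$$

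**Lemma 3.** Fix $\eta,C_0>0$ and let $y_1\le u\le\nu^{1/2}b$. Suppose that a function $\psi$ on $(0,\infty)$ satisfies $\psi(x)\ge-e^{C_0(b+x)}\phi(x)$ everywhere, and $\psi(x)\ge\phi(x)/2$ on the window $|x-u/\nu|\le\eta b$. Then for large $m$, uniformly in $u$ and $\psi$,
$$\sum\int_0^\infty\phi(x-u+y_i)\,\psi(x)\,dx\ge m\,e^{-Cb-u^2/(2\nu)}.$$

*Proof.* The left side is $(2\pi)^{-1/2}\int_0^\infty K_1(u-x)\psi(x)\,dx$, and
$$x^2+\frac{(u-x)^2}{\omega+1}=\frac{u^2}\nu+\frac\nu{\omega+1}\Big(x-\frac u\nu\Big)^2.$$
By (6), the interval $[u/\nu,u/\nu+1]$ contributes at least $m\,e^{-Cb-u^2/(2\nu)}$. The rest of the window contributes a non-negative amount. By (5), the complement of the window contributes at least $-m\,e^{Cb-\eta^2b^2/2-u^2/(2\nu)}$, which is negligible in comparison. ∎

Put $c=\nu\omega^{1/2}/(\nu-a)$, so that $\omega^{1/2}<c<\nu^{1/2}$ and $\kappa=1-c^2/\nu$. For $u\ge y_1$ write $\delta=u-y_1$ and define
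$$\psi^-(x)=\delta h(x)+a\log v(x-\lambda)-\log\Phi(x),$$
$$\psi^+(x)=(\delta+\lambda)h(x)-a\,w(x+\lambda)-\log\Phi(x),$$
$$\Xi^\pm(u)=\prod\int\phi(x-u+y_i)\,e^{\psi^\pm(x)}\,dx.$$

**Lemma 4.** For every sufficiently small $\varepsilon>0$:

(i) $\log\Xi^-(u)\ge m^{1-(c+\varepsilon)^2/\nu-o(1)}$ for $0\le u-(c+\varepsilon)b\le1$;

(ii) $\log\Xi^+(u)\le0$ for $y_1\le u\le(c-\varepsilon)b$;

(iii) $\log\Xi^+(u)\le m^{1-(c-\varepsilon)^2/\nu+o(1)}$ for $u\ge(c-\varepsilon)b$.

*Proof.* Let $y_1\le u\le\nu^{1/2}b$ and $\eta<\omega^{1/2}/(2\nu)$. On the window of Lemma 3, $x$ is of exact order $b$ and $\lambda x\to0$. Hence, uniformly,
$$\psi^\pm(x)=\phi(x)\{\delta-ax+o(b)\}.$$
Moreover, $\delta-au/\nu=(1-a/\nu)(u-cb)+O(1)$. Choose $\eta$ also to satisfy $a\eta<(1-a/\nu)\varepsilon/2$. Then, on the window, $\psi^-\ge\phi$ in case (i) and $\psi^+\le-\phi$ in case (ii).

(i) By Jensen's inequality, $\log\Xi^-(u)\ge\sum\int\phi(x-u+y_i)\psi^-(x)\,dx$. We have $\psi^-(x)\ge a\log v(x-\lambda)$. This is at least $-Ce^{2x}\phi(x)$ for $x>0$ and at least $-C(1+|x|)$ for $x\le0$. By Lemma 3, the range $x>0$ contributes at least $m\,e^{-Cb-u^2/(2\nu)}$. By (5), the range $x\le0$ contributes at least $-Cmb^2e^{-u^2/\{2(\omega+1)\}}$, which is negligible because $\omega+1<\nu$.

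(ii) For every $u\ge y_1$,
$$\log\Xi^+(u)\le\sum\int\phi(x-u+y_i)\{e^{\psi^+(x)}-1\}\,dx.$$
For $x\le0$ use (1), $h(x)\le1+|x|$ and $u-y_i\ge\delta+2\lambda$. This range contributes at most
$$e^{\delta+\lambda}K_1(u)\int_0^\infty(1+x)e^{-\lambda x}\,dx\le Cmb^6\,e^{u-u^2/\{2(\omega+1)\}}.\tag{10}$$
For $x>0$ we have $\psi^+\le\delta+2$ and $\psi^+\le C(1+\delta)\phi$, so
$$e^{\psi^+(x)}-1\le Ce^{2\delta}\phi(x).\tag{11}$$
If $u\le(c-\varepsilon)b$, Lemma 3 applies to $1-e^{\psi^+}$. The range $x>0$ then contributes at most $-m\,e^{-Cb-u^2/(2\nu)}$, which outweighs (10).

(iii) By (5), (10) and (11), $\log\Xi^+(u)\le Cmb^6e^{2u-u^2/(2\nu)}$ for all $u\ge y_1$. This bound is decreasing for $u>2\nu$, so it suffices to evaluate it at $(c-\varepsilon)b$. ∎

**Completion of the proof.** Let $Q$ be the measure with density $L_1(\theta)$, and let $Q_a=\pi_aQ$. By Lemma 2, $Q_a\le Q$, so the posterior is proper.

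Change variables from $\theta$ to $u=u^*$ and $x_i=u-\theta_i$. The inverse map is $\theta_i=u-x_i$ and $\theta_1=u-A$, where $A=\sum h(x_i)$. Its absolute Jacobian is $1+\sum w(x_i)\in[1,m]$. Put $\delta=u-y_1$. By (4) with $f'(u)=0$, the measure $Q$ has density
$$J\,\phi(\delta)\prod\frac{\phi(x_i-u+y_i)\,e^{\delta h(x_i)}}{\Phi(x_i)},\qquad1\le J=J(u,x)\le m^{3/2}.\tag{12}$$

By (12) and Lemma 2, $Q_a(\mathbb R^m)\ge e^{-Cb^3}\int_{y_1}^\infty\phi(\delta)\,\Xi^-(u)\,du$. Since $\varepsilon$ is arbitrary in Lemma 4, we obtain
$$\log Q_a(\mathbb R^m)\ge m^{\kappa-o(1)},\qquad\sup_{u\ge y_1}\log\Xi^+(u)\le m^{\kappa+o(1)}.\tag{13}$$

Now fix $0<\varepsilon<\kappa$ and write $D=y_1-\theta_1$. We bound the mass of three sets.

*The set $D\le m^{\kappa-\varepsilon}$.* Put $s=(\nu^{1/2}+1)b-y_1>0$. By Lemma 1 and (9), the mass is at most
$$e^{sm^{\kappa-\varepsilon}}\int e^{-sD}\,dQ=e^{sm^{\kappa-\varepsilon}+s^2/2}\,Z(y_1+s)\le\exp(Cb\,m^{\kappa-\varepsilon}).$$

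*The set $u^*<y_1$.* Since $w$ decreases, Lemma 2 gives $\pi_a(\theta)\le e^{ab^4}\prod e^{-aw(y_1-\theta_i+\lambda)}$ on this set. This bound is free of $\theta_1$. By Lemma 1 with $u=y_1$ and Lemma 4(ii), the mass is at most $m\,e^{ab^4}\,\Xi^+(y_1)\le m\,e^{ab^4}$.

*The set $u^*\ge y_1$, $D\ge m^{\kappa+\varepsilon}$.* Here $D=A-\delta\le A$, so the indicator of the set is at most $\exp(\lambda A-\lambda m^{\kappa+\varepsilon})$. By (12), Lemma 2 and (13), the mass is at most
$$m^{3/2}\exp(ab^4-\lambda m^{\kappa+\varepsilon})\sup_{u\ge y_1}\Xi^+(u)\to0.$$

By (13), all three masses are negligible relative to $Q_a(\mathbb R^m)$. Outside these sets, $m^{\kappa-\varepsilon}<D<m^{\kappa+\varepsilon}$. ∎

## E Proof of Proposition 5

Let $\ell(\theta_1)=\log\{\phi(\theta_1-y_1)W(\theta_1)\}$, with $W$ as in Appendix B. The first-stage likelihood belongs to a natural exponential family, so it is log-concave in $\theta$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ell$ is concave. We first find its slope.

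Fix $\xi<\nu^{1/2}$ and put $\theta_1=\xi b$. With $u=(\nu^{1/2}+\varepsilon)b$, inequalities (7) and (9) give
$$W(\theta_1)\le\frac{R(u)}{\Phi(\theta_1-u)}\le\frac2{\Phi(\theta_1-u)}.$$
Next take $u=(\nu^{1/2}-\varepsilon)b$, with $\varepsilon<\min(\Delta,\nu^{1/2}-\xi)$. By Jensen's inequality, and because $S\subset\{Y_1>u\}\cup\{\max_{i\ge2}Y_i\le u\}$,
$$\frac1{W(\theta_1)}\le\int\varphi(\theta)\,dP_y\le\Phi(\theta_1-u)+\prod\Phi\Big(\frac{u-y_i}{\sqrt2}\Big).$$
We have $0\le u-y_i\le Cb$, and $1-\Phi(x)\ge\phi(x)/(1+x)$ for $x\ge0$. The product is therefore at most $\exp\{-K_2(u)/(Cb)\}$. By (6), $K_2(u)$ is at least a positive power of $m$, so the product is negligible beside $\Phi(\theta_1-u)$.

Letting $\varepsilon\to0$ in the two bounds gives
$$b^{-2}\ell(\xi b)\to\tfrac12(\nu^{1/2}-\xi)^2-\tfrac12(\omega^{1/2}-\xi)^2=1-\Delta\xi.$$
By concavity, $\ell'(\xi b)/b\to-\Delta$ for every $\xi<\nu^{1/2}$.

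Let $\ell_\pi$ be $\ell$ plus the log prior of $\theta_1$. By (2), $|(\log\pi_J)'|\le C$ uniformly in $r$. Fix $0<\varepsilon<\Delta$ and put $B=1+2\Delta/r_0$. As $\ell'$ is non-increasing, for large $m$,
$$\ell_\pi'\le-(\Delta-\varepsilon)b\ \text{ on }[-Bb,\infty),\qquad\ell_\pi'\ge-(\Delta+\varepsilon)b\ \text{ on }(-\infty,\omega^{1/2}b].$$

The posterior density is proportional to $\exp\{\ell_\pi(\theta_1)-r(\theta_1-\tilde y)^2/2\}$. On the first half-line its ratio to the $N\{\tilde y-(\Delta-\varepsilon)b/r,\,1/r\}$ density is non-increasing. Conditioned on that half-line, the posterior is thus stochastically smaller than this normal law conditioned in the same way. Likewise, on the second half-line it is stochastically larger than $N\{\tilde y-(\Delta+\varepsilon)b/r,\,1/r\}$.

Given $Y$, the true value is distributed as $\theta_1^0\sim N(\sigma^2Y_1/\omega,\sigma^2/\omega)$. Hence $\tilde Y/b\to\sigma^2/\omega^{1/2}\in[0,\omega^{1/2})$ in probability, and both normal laws give mass $1-o_P(1)$ to $[-Bb,\omega^{1/2}b]$. The first comparison then bounds the posterior mass to the right of this interval by $o_P(1)$, and the second does the same to the left. So, up to $o_P(1)$, the posterior distribution function lies everywhere between those of the two normal laws. Since $\varepsilon$ is arbitrary, the expansion of the quantiles follows.

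Finally, $r^{1/2}(\theta_1^0-\tilde Y)$ is standard normal. The coverage formula follows along every subsequence on which $b/r^{1/2}$ converges in $[0,\infty]$, and hence along the whole sequence. ∎
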